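\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Rank reversals along the Pareto frontier in bi-criteria problems of pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
We consider the rating of $n$ alternatives by simultaneous log-Chebyshev approximation of two pairwise comparison matrices, a problem whose Pareto-optimal solutions are known in closed form from tropical optimization. We ask how the ranking can change along the Pareto frontier, between the solutions for the two criteria taken separately. We prove that the ratings of any fixed number of alternatives can be made to pass through $M$ arbitrarily prescribed vectors in a problem with $O(\sqrt{M})$ alternatives and a unique solution at every point of the frontier. This order is the best possible. In the worst case, two alternatives change places $\Theta(n^{2})$ times and the frontier determines $\Theta(n^{4})$ different rankings, even when both criteria give the same ranking. We then describe exactly the vectors that can be Pareto-optimal when the two single-criterion solutions are given. If these solutions have a common ranking, a uniquely determined compromise can have precisely those rankings that move no leading group of alternatives to the last places.
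\end{abstract}

\section{Introduction}

Tropical (idempotent) algebra gives direct solutions to problems of rating alternatives from pairwise comparisons. For one criterion, the vectors that minimize the log-Chebyshev error are the tropical subeigenvectors of the comparison matrix \cite{Elsner2004,Elsner2010}. Several criteria lead to a multi-objective problem, for which Pareto-optimal solutions are shown to exist in \cite{Gursoy2013}. For two criteria, Krivulin \cite{Krivulin2018} derives explicit formulas for the Pareto frontier and for all Pareto-optimal vectors. Later works add constraints \cite{Krivulin2019,Krivulin2023}, and handle more criteria by weighted minimax and lexicographic principles \cite{KrivulinSergeev,Krivulin2022,Krivulin2026}.

Ratings usually serve to rank the alternatives, and the instability of rankings has received much attention. In the Analytic Hierarchy Process (AHP) \cite{Saaty1977}, a ranking can change when an alternative is added \cite{Belton1983}. Tran \cite{Tran2013} proves that, for at least four alternatives, any two of the principal eigenvector, geometric mean and tropical eigenvector methods can give any two rankings for the same matrix. Furtado and Johnson \cite{Furtado2024,Furtado2026} study rank reversals among the efficient vectors of one matrix. As far as we know, the rankings along the bi-criteria frontier have not been studied beyond examples.

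The examples in \cite{Krivulin2018} suggest a simple behavior. With two alternatives, all solutions lie between the two extreme ones. In a problem with four alternatives, the extreme solutions and an intermediate one give the same ranking up to a tie. The classical methods also behave simply. As the weight in a weighted sum or weighted geometric mean of two rating vectors varies, two alternatives change places at most once, and never if both criteria order them in the same way.

In this paper, we ask what the extreme solutions imply about the solutions between them. We show that the ratings of a selected group of alternatives can follow any prescribed route, and find the order of the number of alternatives that this requires (Theorem~\ref{T-path}). This yields the exact orders $n^{2}$ and $n^{4}$ for the largest numbers of reversals of one pair and of different rankings (Theorem~\ref{T-count}). These effects occur in problems with a unique solution at every point of the frontier, and persist under small perturbations of the data.

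Furthermore, we find the restrictions that do hold. We describe all vectors that can be Pareto-optimal for given extreme solutions (Theorem~\ref{T-ratings}), bound sharply their distance from these solutions (Corollary~\ref{C-distance}), and describe their rankings (Theorem~\ref{T-rankings}).

Section~\ref{S-problem} states the problem, and Section~\ref{S-prelim} collects preliminary results. The main construction is given in Section~\ref{S-path} and applied to count rankings in Section~\ref{S-count}. Section~\ref{S-given} deals with given extreme solutions, and Section~\ref{S-examples} contains examples.

\section{Bi-criteria problem and rankings of alternatives}
\label{S-problem}

\subsection{Log-Chebyshev approximation under two criteria}

We take logarithms of all comparisons and ratings, and use ordinary arithmetic notation. A reciprocal comparison matrix of order $n\geq2$ then becomes a real skew-symmetric matrix $\bm{A}=(a_{ij})$. A vector of ratings $\bm{x}\in\mathbb{R}^{n}$ has the error
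\begin{equation*}
f_{A}(\bm{x})=\max_{1\leq i,j\leq n}(a_{ij}+x_{j}-x_{i}),
\end{equation*}
which is written as $\bm{x}^{-}\bm{A}\bm{x}$ in max-plus algebra. Vectors that differ by a constant vector are identified, and distances are measured by the Hilbert seminorm $\|\bm{x}\|=\max_{i}x_{i}-\min_{i}x_{i}$. After this identification, the sublevel sets of $f_{A}$ are compact.

By a \emph{problem}, we mean the problem, given skew-symmetric $\bm{A}$ and $\bm{B}$, to
\begin{equation*}
\text{minimize}\quad(f_{A}(\bm{x}),\ f_{B}(\bm{x})).
\end{equation*}
A vector is Pareto-optimal if neither error can be reduced without increasing the other. The pairs of errors $(\alpha,\beta)$ of these vectors form the Pareto frontier, and the vectors with errors $(\alpha,\beta)$ are the \emph{solutions at} this point.

We need the following part of the main theorem in \cite{Krivulin2018}. The frontier is either a point or the graph, over a closed interval, of a function
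\begin{equation}
\beta=H(\alpha)=\max_{k,m\geq1,\ k+m\leq n}\frac{c_{km}-m\alpha}{k},
\label{E-H}
\end{equation}
where $c_{km}$ is the largest max-plus trace of a max-plus product of $k$ factors $\bm{B}$ and $m$ factors $\bm{A}$. In particular, it consists of at most $n(n-1)/2$ line segments.

\subsection{Extreme solutions, rigid solutions and rankings}

A problem \emph{has extreme solutions} $\bm{u}$ and $\bm{v}$ if $\bm{u}$ is the only minimizer of $f_{A}$, and $\bm{v}$ is the only minimizer of $f_{B}$.

A vector $\bm{x}$ is \emph{rigid} if no other vector $\bm{z}$ satisfies both $f_{A}(\bm{z})\leq f_{A}(\bm{x})$ and $f_{B}(\bm{z})\leq f_{B}(\bm{x})$. In other words, $\bm{x}$ is the only solution at a point $(\alpha,\beta)$ of the frontier. It is then the only minimizer of $\max(f_{A}-\alpha,f_{B}-\beta)$, and so the only output of the weighted minimax method \cite{KrivulinSergeev,Krivulin2026} for suitable weights of the criteria. A problem is \emph{rigid} if it has extreme solutions and all its Pareto-optimal vectors are rigid.

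The \emph{ranking} of a vector with distinct entries lists the alternatives in decreasing order of rating. The frontier \emph{determines} a ranking if all solutions at one of its points have this ranking. Alternatives $i$ and $j$ are \emph{reversed $s$ times} if there are $s+1$ points of the frontier, taken in increasing order of $\alpha$, at which alternately all solutions have $x_{i}>x_{j}$ and all solutions have $x_{i}<x_{j}$.

\section{Definitions and preliminary results}
\label{S-prelim}

\subsection{Digraphs of tight arcs}

Let $\Gamma_{A}(\bm{x})$ be the digraph on the alternatives whose arcs are the pairs $(i,j)$ with $a_{ij}+x_{j}-x_{i}=f_{A}(\bm{x})$, and put $\Gamma(\bm{x})=\Gamma_{A}(\bm{x})\cup\Gamma_{B}(\bm{x})$. For every vector $\bm{z}$, we have
\begin{equation}
(z_{j}-x_{j})-(z_{i}-x_{i})\leq f_{A}(\bm{z})-f_{A}(\bm{x}),
\qquad(i,j)\in\Gamma_{A}(\bm{x}).
\label{I-tight}
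\end{equation}

The uniqueness test in the next lemma is known (see \cite{Elsner2010} and \cite[Proposition~2.2, Theorem~2.3]{Gursoy2013}). We include the short proof.

\begin{lemma}
\label{L-tight}
For any problem and any vector $\bm{x}$:
\begin{enumerate}
\item If $\Gamma(\bm{x})$ is strongly connected, and each error of $\bm{z}$ exceeds that of $\bm{x}$ by at most $\varepsilon\geq0$, then $\|\bm{z}-\bm{x}\|\leq(n-1)\varepsilon$.
\item The vector $\bm{x}$ is rigid if and only if $\Gamma(\bm{x})$ is strongly connected. It is the only minimizer of $f_{A}$ if and only if $\Gamma_{A}(\bm{x})$ is strongly connected.
\item If $\bm{x}$ is Pareto-optimal, then $\Gamma(\bm{x})$ has a cycle, possibly a loop.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows by summing \eqref{I-tight} and its analogue for $\bm{B}$ along a path of at most $n-1$ arcs between any two vertices. With $\varepsilon=0$, it shows that strong connectivity implies rigidity. Conversely, suppose that no arc enters a nonempty proper set of vertices. A small equal increase of the ratings in this set increases neither error, and so $\bm{x}$ is not rigid. The claim about $f_{A}$ is the case $\bm{B}=\bm{A}$.

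If $\Gamma(\bm{x})$ is acyclic, take $\bm{z}$ with $z_{j}<z_{i}$ for all its arcs $(i,j)$. For small $\varepsilon>0$, both errors of $\bm{x}+\varepsilon\bm{z}$ are less than those of $\bm{x}$.
\end{proof}

\begin{lemma}
\label{L-whole}
Let $\bm{x}(t)$, $0\leq t\leq T$, be a continuous path such that $\Gamma_{A}(\bm{x}(0))$, $\Gamma_{B}(\bm{x}(T))$ and all $\Gamma(\bm{x}(t))$ are strongly connected. Then the problem is rigid, its extreme solutions are $\bm{x}(0)$ and $\bm{x}(T)$, and its Pareto-optimal vectors are exactly the vectors $\bm{x}(t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L-tight}, it remains to show that every Pareto-optimal $\bm{z}$ lies on the path. We have $f_{A}(\bm{z})\geq f_{A}(\bm{x}(0))$. Also $f_{A}(\bm{z})\leq f_{A}(\bm{x}(T))$, since otherwise $\bm{x}(T)$ would dominate $\bm{z}$. Hence $f_{A}(\bm{z})=f_{A}(\bm{x}(t))$ for some $t$. Both vectors are Pareto-optimal, so their second errors coincide too, and rigidity gives $\bm{z}=\bm{x}(t)$.
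\end{proof}

\subsection{Matrices with prescribed tight arcs}

Our constructions choose the solutions first and the matrices afterwards. Let $\bm{x}(t)\in\mathbb{R}^{n}$ and $\alpha(t)\in\mathbb{R}$ be continuous functions on a compact set. Let $E$ be a set of arcs with no loops and no two opposite arcs. We call an arc $(i,j)\in E$ \emph{active} at $t$ if the function $\alpha-x_{j}+x_{i}$ attains its global minimum at $t$.

\begin{lemma}
\label{L-matrix}
There are a skew-symmetric matrix $\bm{A}$ and a constant $K$ such that, whenever $(i,j)\in E$ is active at $t$, we have $(i,j)\in\Gamma_{A}(\bm{x}(t))$ and $f_{A}(\bm{x}(t))=\alpha(t)+K$. The entries $a_{ij}=-a_{ji}$ for the pairs not joined by an arc of $E$ can be prescribed arbitrarily.
\end{lemma}

\begin{proof}
For each $(i,j)\in E$, put
\begin{equation*}
a_{ij}=-a_{ji}=K+\min_{t}\,(\alpha(t)-x_{j}(t)+x_{i}(t)).
\end{equation*}
The inequality $a_{ij}+x_{j}(t)-x_{i}(t)\leq\alpha(t)+K$ then holds on $E$, with equality on the active arcs. For $(i,j)\notin E$, the entry $a_{ij}$ is constant or decreases as $K$ grows. Therefore, for large $K$, the inequality holds for all $i$, $j$ and $t$.
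\end{proof}

\subsection{Ordered fractional parts}

Fix a positive integer $L$. We call a reduced fraction $\theta=p/q$ \emph{admissible} for $L$ if
\begin{equation*}
L/2<q<L,\qquad 2\leq p\leq q-2.
\end{equation*}
Let $\bar{q}\in\{1,\ldots,q-1\}$ be the inverse of $p$ modulo $q$, and put $Q(\theta)=q+\bar{q}$.

Give the fractional part $\{l\theta\}$ the \emph{label} $l$, for $l=1,\ldots,L$. Arrange these numbers as $y_{0}(\theta)\leq\cdots\leq y_{L-1}(\theta)$, with equal numbers in increasing order of labels. Extend the sequence to all integer positions by $y_{i+L}=y_{i}+1$, and repeat the labels periodically.

This ordering is classical in connection with the three-distance theorem \cite{Sos1958,OBryant2004}, and the digraph in the next proof has the familiar two-cycle form of the word graphs of Sturmian sequences \cite{Alessandri1998}. We need its monotone dependence on $\theta$.

\begin{lemma}
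\label{L-frac}
Let $\theta=p/q$ be admissible for $L$.
\begin{enumerate}
\item We have $0\leq y_{i+1}-y_{i}\leq1/q$ for all $i$. Moreover, $y_{2}-y_{1}=1/q$ if $Q(\theta)>L$, and $y_{2}-y_{1}=0$ otherwise.
\item There is a set $P(\theta)$ of integer pairs $(i,j)$ with $0\leq i<L$ such that the arcs $(i,\,j\bmod L)$ form a strongly connected digraph on $\{0,\ldots,L-1\}$, and, for all $(i,j)\in P(\theta)$ and all admissible $\theta'$,
\begin{equation}
y_{j}(\theta')-y_{i}(\theta')
\begin{cases}
\geq\theta',&\text{if }\theta'<\theta,\\
=\theta',&\text{if }\theta'=\theta,\\
\leq\theta',&\text{if }\theta'>\theta.
\end{cases}
\label{I-signs}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $q<L<2q$, every multiple of $1/q$ occurs in the sequence once or twice. Zero occurs once, with label $q$. The number $1/q$ occurs with label $\bar{q}$, and occurs again exactly when $\bar{q}+q\leq L$. This proves the first statement.

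Let $\kappa$ be the number of terms in $[0,\theta)$. The inequality $\{l\theta\}<\theta$ holds exactly when $\lfloor l\theta\rfloor=\lfloor(l-1)\theta\rfloor+1$, and thus $\kappa=\lfloor L\theta\rfloor$. Let $\rho\in\{1,\ldots,L-1\}$ be the position of the label $L$. The label $L-q$ then has position $\rho-1$, and $y_{\rho-1}=y_{\rho}$. For $i=0,\ldots,L$, define
\begin{equation*}
g_{\theta}(i)=
\begin{cases}
i+\kappa+1,&\text{if }i<\rho,\\
i+\kappa,&\text{if }i\geq\rho.
\end{cases}
\end{equation*}

The terms in $[\theta,\theta+1)$ are $y_{\kappa},\ldots,y_{\kappa+L-1}$, and the one with label $l$ equals $\theta+\{(l-1)\theta\}$. Subtract $\theta$ from these terms and $1$ from their labels. The result is the ordered list of $\{l\theta\}$ for $l=0,\ldots,L-1$. This list is also obtained from $y_{0},\ldots,y_{L-1}$ by deleting $y_{\rho}$ and putting a zero with label $0$ in front.

It follows that, for $0\leq i<L$ and $i\ne\rho$, the passage from position $i$ to $g_{\theta}(i)$ adds $\theta$ to the term and $1$ to the label. Since $g_{\theta}(\rho)=g_{\theta}(\rho-1)$, the passage from $\rho$ adds $\theta$ and changes the label from $L$ to $L-q+1$. The passage from $L$ to $L+\kappa$ adds $\theta$ and changes the label from $q$ to $1$. Therefore,
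\begin{equation}
y_{g_{\theta}(i)}(\theta)=y_{i}(\theta)+\theta,\qquad i=0,\ldots,L.
\label{E-shift}
\end{equation}

Let $P(\theta)$ consist of the pairs $(i,g_{\theta}(i))$, where the last pair $(L,L+\kappa)$ is replaced by its translate $(0,\kappa)$. In terms of labels, the digraph is the union of the cycles
\begin{equation*}
1\to2\to\cdots\to q\to1,
\qquad
L-q+1\to\cdots\to L\to L-q+1.
\end{equation*}
As $L-q+1\leq q$, these cycles meet and cover all vertices, so the digraph is strongly connected.

Next, we show that $g_{\theta}(i)$ is nondecreasing in $\theta$. The position $\rho$ is the number of $l\in\{1,\ldots,L-1\}$ with $\{l\theta\}\leq\{L\theta\}$. The sum $\lfloor l\theta\rfloor+\lfloor(L-l)\theta\rfloor$ equals $\kappa$ for these $l$, and $\kappa-1$ for the others. Hence
\begin{equation*}
\rho=\sum_{l=1}^{L-1}\bigl(\lfloor l\theta\rfloor+\lfloor(L-l)\theta\rfloor-\kappa+1\bigr).
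\end{equation*}
If $\theta$ increases and $\kappa$ is unchanged, then $\rho$ does not decrease, and neither does $g_{\theta}(i)$. If $\kappa$ increases, the same conclusion follows from $i+\kappa\leq g_{\theta}(i)\leq i+\kappa+1$.

Finally, let $j=g_{\theta}(i)$ and $\theta'>\theta$. Then $j\leq g_{\theta'}(i)$, and \eqref{E-shift} at $\theta'$ gives $y_{j}(\theta')\leq y_{i}(\theta')+\theta'$. For $\theta'<\theta$, both inequalities are reversed. A translation of $(i,j)$ by $L$ does not change $y_{j}-y_{i}$, which completes the proof of \eqref{I-signs}.
\end{proof}

\section{Problems with prescribed paths of solutions}
\label{S-path}

We now turn to the main construction. Let $\bm{w}^{0},\ldots,\bm{w}^{M}\in\mathbb{R}^{k}$, where $k\geq2$ and $M\geq1$, be arbitrary vectors of ratings of $k$ alternatives. After adding constant vectors, we may assume that $\bm{w}^{l-1}<\bm{w}^{l}$ in every entry. Denote by $W$ the polygonal line that goes from each $\bm{w}^{l-1}$ to $\bm{w}^{l}$ by raising the entries $1,\ldots,k$ one after another.

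\begin{theorem}
\label{T-path}
There is a rigid problem with $n\leq21k^{2}\lceil2\sqrt{M}\,\rceil$ alternatives whose Pareto-optimal vectors form a continuous path $\bm{x}(t)$, $0\leq t\leq T$, such that:
\begin{enumerate}
\item The error $f_{A}(\bm{x}(t))$ strictly increases, and $(x_{1}(t),\ldots,x_{k}(t))$ traces the line $W$.
\item The other alternatives stay below the first $k$, in a fixed order.
\end{enumerate}
The leading $k\times k$ submatrices of $\bm{A}$ and $\bm{B}$ can be any given skew-symmetric matrices.
\end{theorem}

\begin{proof}
We divide time into $kM$ stages and assign a fraction $\theta$ to each stage. The ratings move with velocities formed from the numbers $y_{i}(\theta)$, and the value of $Q(\theta)$ selects the entry of $W$ that is raised.

\emph{Choice of fractions.} Put
\begin{equation*}
m=\lceil2\sqrt{M}\,\rceil,\qquad L_{d}=3m(3k+d),\quad d=0,\ldots,k.
\end{equation*}
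The Farey fractions of order $m$ divide $[0,1]$ into $\Phi$ intervals, where $2\Phi-1$ is the number of coprime pairs in $\{1,\ldots,m\}^{2}$. The inverse squares of the primes sum to less than $1/2$, and hence $\Phi>m^{2}/4\geq M$.

Consider the $l$th interval from the left, where $l\leq M$. Its endpoints $p_{1}/q_{1}<p_{2}/q_{2}$ satisfy $q_{1},q_{2}\leq m$ and $p_{2}q_{1}-p_{1}q_{2}=1$. For an integer $c\geq0$, put
\begin{equation*}
p=2p_{1}+(2c+1)p_{2},\qquad q=2q_{1}+(2c+1)q_{2}.
\end{equation*}
The fraction $p/q$ lies strictly inside the interval and increases with $c$. The identity $p(q_{1}+cq_{2})-q(p_{1}+cp_{2})=1$ shows that it is reduced, with $\bar{q}=q_{1}+cq_{2}$. Consequently,
\begin{equation*}
Q=3q_{1}+(3c+1)q_{2},\qquad 3q=2Q+q_{2}.
\end{equation*}

At $c=0$ we have $Q\leq4m<L_{0}$, and $Q$ grows in steps of $3q_{2}\leq3m$. For each $d=1,\ldots,k$, we can thus choose $c\geq1$ so that the fraction $\theta_{ld}=p/q$ satisfies
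\begin{equation}
L_{d-1}<Q(\theta_{ld})\leq L_{d}.
\label{I-window}
\end{equation}
Then $9km<Q\leq12km$, which gives $6km<q<9km$. Moreover, $p\geq3$ and $q-p\geq2(q_{1}-p_{1})\geq2$. As a result, every $\theta_{ld}$ is admissible for all of $L_{0},\ldots,L_{k}$. These fractions strictly increase in the lexicographic order of $(l,d)$.

\emph{Alternatives.} A \emph{block} of size $L$ is a set of vertices numbered $0,\ldots,L-1$. For each $e=1,\ldots,k$, take a block $U_{e}$ of size $L_{e-1}$ and a block $V_{e}$ of size $L_{e}$. Merge the vertices numbered $1$ in all $U_{e}$ into one vertex, called the root. For each $e$, merge the vertices numbered $2$ in $U_{e}$ and $V_{e}$.

The resulting vertices are the alternatives, and vertex $1$ of $V_{e}$ is alternative $e$. Two blocks share at most one vertex, and
\begin{equation*}
n\leq\sum_{e=1}^{k}(L_{e-1}+L_{e})=21k^{2}m.
\end{equation*}

\emph{Path.} The stages $(l,d)$ follow in lexicographic order, and $T$ is their total duration. Stage $(l,d)$, with $\theta=\theta_{ld}=p/q$, lasts for the time $q(w_{d}^{l}-w_{d}^{l-1})$. We define continuous functions $\alpha$, $\beta$ and $\bm{x}$ by their derivatives in this stage. The rating of the root is constant, and
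\begin{equation}
\dot{\alpha}=\theta,\qquad
\dot{\beta}=\theta-1,\qquad
\dot{x}_{j}-\dot{x}_{i}=y_{j}(\theta)-y_{i}(\theta).
\label{E-velocity}
\end{equation}
Here $i$ and $j$ are the numbers of two vertices in one block, and the sequence $y$ is taken for the size of that block. The blocks are joined as in a tree, so these conditions define all velocities consistently.

Going from the root through $U_{e}$ and $V_{e}$, we find that the velocity of alternative $e$ equals the difference $y_{2}-y_{1}$ for the size $L_{e-1}$ minus this difference for the size $L_{e}$. By Lemma~\ref{L-frac} and \eqref{I-window}, it is $1/q$ if $e=d$, and zero otherwise. With the initial values $\bm{w}^{0}$, the first $k$ ratings therefore trace $W$. We put $\alpha(0)=\beta(0)=0$, and take the other initial ratings low enough and far enough apart for the second statement to hold.

\emph{Matrices.} In each block, let $E_{A}$ contain all arcs $(i,j)$ with $j\geq i+2$ and all arcs $(i+1,i)$. Let $E_{B}$ consist of the opposite arcs. Neither set contains a loop or two opposite arcs. Lemma~\ref{L-matrix} gives a matrix $\bm{A}$ for $E_{A}$ and $\alpha$, and a matrix $\bm{B}$ for $E_{B}$ and $\beta$. No two of the first $k$ alternatives share a block, so their mutual comparisons can be prescribed.

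It remains to check the conditions of Lemma~\ref{L-whole}. Since the blocks form a connected system, it suffices to check strong connectivity in each block. Fix a block of size $L$, a stage with fraction $\theta=p/q$, and a pair $(i,j)\in P(\theta)$.

Suppose that $j<L$. Since $y_{j}(\theta)-y_{i}(\theta)=\theta\geq2/q$, we have $j\geq i+2$, and so $(i,j)\in E_{A}$. In a stage with fraction $\theta'$, the derivative of $\alpha-x_{j}+x_{i}$ equals
\begin{equation}
\theta'-y_{j}(\theta')+y_{i}(\theta').
\label{E-derivative}
\end{equation}
By \eqref{I-signs}, it is nonpositive before the fixed stage, zero during it, and nonnegative after it. The arc is therefore active throughout the stage, including its endpoints.

Suppose that $j\geq L$. Then $y_{i}(\theta)-y_{j-L}(\theta)=1-\theta\geq2/q$, so $0\leq j-L\leq i-2$ and $(i,j-L)\in E_{B}$. The derivative of $\beta-x_{j-L}+x_{i}$ is again \eqref{E-derivative}, and this arc is also active throughout the stage.

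By Lemma~\ref{L-frac}, the digraph $\Gamma(\bm{x}(t))$ is thus strongly connected for all $t$. The first case occurs in every stage, because the arcs in the second case all lead to smaller numbers and cannot form a cycle. Hence $f_{A}(\bm{x}(t))=\alpha(t)+K$, which strictly increases.

Finally, in all stages we have $0\leq y_{i+2}-y_{i}\leq2/q\leq\min(\theta,1-\theta)$. By \eqref{E-velocity}, the function in the definition of an active arc is nondecreasing for the arcs $(i,i+2)$ and $(i+1,i)$ of $E_{A}$. These arcs are active at $t=0$, and they connect the block strongly. For the opposite arcs $(i+2,i)$ and $(i,i+1)$ of $E_{B}$, the corresponding function is nonincreasing, so they are active at $t=T$. Both $\Gamma_{A}(\bm{x}(0))$ and $\Gamma_{B}(\bm{x}(T))$ are strongly connected, and Lemma~\ref{L-whole} applies.
\end{proof}

\section{Number of rankings and rank reversals}
\label{S-count}

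Consider all problems with $n$ alternatives. Let $S(n)$ be the largest number of times that two alternatives are reversed, and $R(n)$ be the largest number of rankings determined by one frontier.

\begin{theorem}
\label{T-count}
We have $S(n)=\Theta(n^{2})$ and $R(n)=\Theta(n^{4})$. More precisely, with $N=n(n-1)/2$ and $h=\lfloor n/500\rfloor$:
\begin{enumerate}
\item For all $n\geq2$, we have $S(n)\leq N$ and $R(n)\leq N(N+1)$.
\item For $n\geq1000$, there is a rigid problem whose extreme solutions have the same ranking, in which two alternatives are reversed $2h^{2}$ times and the frontier determines at least $h^{4}$ rankings. Both counts persist under all sufficiently small skew-symmetric perturbations of $\bm{A}$ and $\bm{B}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is trivial if the frontier is a point. Otherwise, by \eqref{E-H}, it has at most $N$ segments. Choose a solution at each vertex, and join consecutive solutions by line segments. By convexity of $f_{A}$ and $f_{B}$, the errors on this path do not exceed the coordinates of the corresponding points of the frontier, and thus equal them. The path therefore contains a solution at every point.

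On each segment, the difference $x_{i}-x_{j}$ is affine. Successive reversals of $i$ and $j$ require segments on which it alternately decreases and increases, and so there are at most $N$ reversals. The zeros of the $N$ differences cut a segment into at most $N+1$ parts of constant ranking, unless one difference vanishes identically and the segment gives no ranking. This proves the first statement.

For the second, apply Theorem~\ref{T-path} with $k=3$, $M=h^{2}+1$, and
\begin{equation*}
\bm{w}^{l}=(0,\ h^{2}+1/3,\ h^{2}+2/3)+l\,(h^{2},\ h^{2},\ h^{2}+1),\qquad l=0,\ldots,h^{2}.
\end{equation*}
Let $\bm{w}^{M}$ be $\bm{w}^{0}$ plus a large constant vector. For $l\leq h^{2}$, while the second entry is raised on the way to $\bm{w}^{l}$, the difference $x_{2}-x_{1}$ goes from $1/3$ to $h^{2}+1/3$, and $x_{3}-x_{1}=l-1+2/3$. The path thus contains points with
\begin{equation}
x_{2}-x_{1}=i+1/3,\qquad x_{3}-x_{1}=j+2/3,\qquad i,j=0,\ldots,h^{2}-1.
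\label{E-grid}
\end{equation}

We now replace alternatives by shifted copies. Let $\psi$ map a new set of alternatives onto the old one, and let $c_{i}$ be real numbers. Put
\begin{equation*}
a'_{ij}=a_{\psi(i)\psi(j)}+c_{i}-c_{j},\quad
b'_{ij}=b_{\psi(i)\psi(j)}+c_{i}-c_{j},\quad
x'_{i}(t)=x_{\psi(i)}(t)+c_{i}.
\end{equation*}
The errors along the path are unchanged, and the digraphs of tight arcs are replaced by their full preimages under $\psi$. The preimage of a strongly connected digraph with at least two vertices is strongly connected. By Lemma~\ref{L-whole}, the new problem is rigid and has the solutions $\bm{x}'(t)$.

Take $h$ copies of each of the first three alternatives, with the ratings
\begin{equation*}
x_{1}+hd,\qquad x_{2}-e,\qquad x_{3}-e,\qquad d,e=0,\ldots,h-1.
\end{equation*}
Since $h\geq2$, there are now at most $189(2h+1)+3(h-1)\leq500h$ alternatives. Add copies of one of the other alternatives to reach $n$. Choose the remaining shifts so that all other alternatives stay below these $3h$, in a fixed order.

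There are no ties at the points \eqref{E-grid}. At such a point, the copy with rating $x_{2}-e$ precedes the copy with rating $x_{1}+hd$ exactly when $hd+e\leq i$, which holds for $i+1$ pairs $(d,e)$. The ranking thus determines $i$, and in the same way $j$, so we obtain $h^{4}$ different rankings. The copies with ratings $x_{1}$ and $x_{2}-1$ are reversed $2h^{2}$ times. By the choice of $\bm{w}^{M}$, the two ends of the path have the same ranking.

Finally, change the entries of the matrices by at most $\varepsilon$, so that all errors change by at most $\varepsilon$. Let $\bm{x}$ be one of the finitely many solutions used in the two counts, with errors $(\alpha,\beta)$. The perturbed frontier has a point not exceeding $(\alpha+\varepsilon,\beta+\varepsilon)$. By Lemma~\ref{L-tight}, every solution $\bm{z}$ at this point satisfies $\|\bm{z}-\bm{x}\|\leq2(n-1)\varepsilon$. For small $\varepsilon$, this preserves the strict inequalities between ratings and the order of the points along the frontier.
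\end{proof}

If the differences $w_{1}^{l}-w_{2}^{l}$ alternate in sign, then any problem as in Theorem~\ref{T-path} has $M$ reversals, and hence $n>\sqrt{2M}$. For fixed $k$, the order $\sqrt{M}$ in that theorem is therefore the best possible.

\section{Problems with given extreme solutions}
\label{S-given}

Theorem~\ref{T-path} shows that the extreme solutions do not restrict the ratings of a small group of alternatives. They do restrict the whole vector of ratings, and we now determine how.

For a nonconstant vector $\bm{r}$, let $\gamma(\bm{r})>0$ be the largest gap between neighboring entries after sorting. Define the set of arcs
\begin{equation*}
D(\bm{r})=\{(i,j):\ r_{j}-r_{i}\geq\gamma(\bm{r})\}.
\end{equation*}

\begin{lemma}
\label{L-gap}
Let $\bm{r}=\bm{x}-\bm{u}$ be nonconstant, with $r_{i_{1}}\leq\cdots\leq r_{i_{n}}$. Consider the skew-symmetric matrices $\bm{A}$ for which $\bm{u}$ is the only minimizer of $f_{A}$.
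\begin{enumerate}
\item An arc belongs to $\Gamma_{A}(\bm{x})$ for some such matrix if and only if it belongs to $D(\bm{r})$.
\item If the sorted entries of $\bm{r}$ are equally spaced, then $\Gamma_{A}(\bm{x})$ contains the path $i_{1}\to\cdots\to i_{n}$ for some such matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Given such a matrix, put $\delta=f_{A}(\bm{x})-f_{A}(\bm{u})$. By \eqref{I-tight}, the arcs of $\Gamma_{A}(\bm{u})$ satisfy $r_{j}-r_{i}\leq\delta$, and those of $\Gamma_{A}(\bm{x})$ satisfy $r_{j}-r_{i}\geq\delta$. Since $\Gamma_{A}(\bm{u})$ is strongly connected, one of its arcs crosses the largest gap upward. Hence $\delta\geq\gamma(\bm{r})$, and $\Gamma_{A}(\bm{x})\subseteq D(\bm{r})$.

Conversely, let $(i,j)\in D(\bm{r})$. If $r_{j}-r_{i}=\|\bm{r}\|$, take the consistent matrix with entries $a_{de}=u_{d}-u_{e}$. Then $f_{A}(\bm{z})=\|\bm{z}-\bm{u}\|$, and $(i,j)\in\Gamma_{A}(\bm{x})$.

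Otherwise, $n\geq3$ and $(i,j)\ne(i_{1},i_{n})$. The set $E$ formed by $(i,j)$ and the cycle $i_{1}\to\cdots\to i_{n}\to i_{1}$ then has no opposite arcs. Apply Lemma~\ref{L-matrix} on the set $\{0,1\}$, with the vectors $\bm{u}$ at $0$ and $\bm{x}$ at $1$, and with $\alpha(0)=0$ and $\alpha(1)=\gamma(\bm{r})$. All arcs of the cycle are active at $0$, so $\bm{u}$ is the only minimizer. All arcs of $E\cap D(\bm{r})$ are active at $1$, and thus belong to $\Gamma_{A}(\bm{x})$.

The second statement follows from this construction with $(i,j)=(i_{1},i_{2})$.
\end{proof}

\begin{theorem}
\label{T-ratings}
Let $\bm{r}=\bm{x}-\bm{u}$ and $\bm{s}=\bm{x}-\bm{v}$ be nonconstant. The vector $\bm{x}$ is Pareto-optimal in some problem with extreme solutions $\bm{u}$ and $\bm{v}$ if and only if there are $i$ and $j$ such that
\begin{equation}
r_{j}-r_{i}\geq\gamma(\bm{r}),\qquad s_{i}-s_{j}\geq\gamma(\bm{s}).
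\label{I-gap}
\end{equation}
\end{theorem}

\begin{proof}
Let $\bm{x}$ be Pareto-optimal. By Lemmas~\ref{L-tight} and \ref{L-gap}, the digraph $D(\bm{r})\cup D(\bm{s})$ has a cycle. Take a shortest one, and suppose that two of its arcs $(i,j)$ and $(d,e)$ lie in $D(\bm{r})$. We use the exchange property of semiorders \cite{Luce1956}: since
\begin{equation*}
(r_{e}-r_{i})+(r_{j}-r_{d})\geq2\gamma(\bm{r}),
\end{equation*}
one of the arcs $(i,e)$ and $(d,j)$ lies in $D(\bm{r})$. Either of them closes a shorter cycle, which is impossible. The same argument applies to $D(\bm{s})$. As there are no loops, the cycle consists of one arc from each set, which is \eqref{I-gap}.

Conversely, assume \eqref{I-gap}. Lemma~\ref{L-gap} gives a problem with extreme solutions $\bm{u}$ and $\bm{v}$ in which $(i,j)\in\Gamma_{A}(\bm{x})$ and $(j,i)\in\Gamma_{B}(\bm{x})$. For every $\bm{z}$, we then have
\begin{equation*}
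f_{A}(\bm{z})+f_{B}(\bm{z})\geq a_{ij}+b_{ji}=f_{A}(\bm{x})+f_{B}(\bm{x}),
\end{equation*}
and so $\bm{x}$ is Pareto-optimal.
\end{proof}

\begin{corollary}
\label{C-distance}
In a problem with extreme solutions $\bm{u}$ and $\bm{v}$, every Pareto-optimal vector satisfies
\begin{equation*}
\|\bm{x}-\bm{u}\|+\|\bm{x}-\bm{v}\|\leq(n-1)\|\bm{u}-\bm{v}\|.
\end{equation*}
The factor $n-1$ is attained for every $n\geq2$.
\end{corollary}

\begin{proof}
We may assume that $\bm{x}$ differs from $\bm{u}$ and $\bm{v}$. Adding the inequalities \eqref{I-gap} gives $\gamma(\bm{r})+\gamma(\bm{s})\leq\|\bm{r}-\bm{s}\|=\|\bm{u}-\bm{v}\|$. It remains to note that $\|\bm{r}\|\leq(n-1)\gamma(\bm{r})$, and likewise for $\bm{s}$. The vectors $\bm{r}=(1,2,3,\ldots,n)$ and $\bm{s}=(2,1,3,\ldots,n)$ satisfy \eqref{I-gap} with $i=1$ and $j=2$, and give equality.
\end{proof}

The last result describes how much of an agreement between the criteria a compromise must respect.

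\begin{theorem}
\label{T-rankings}
Let $\pi$, $\tau$ and $\sigma$ be rankings of $n\geq2$ alternatives.
\begin{enumerate}
\item Some problem has extreme solutions with rankings $\pi$ and $\tau$ and a Pareto-optimal vector with ranking $\sigma$ if and only if $\sigma$ is not the reverse of both $\pi$ and $\tau$.
\item Some problem has both extreme solutions with ranking $\pi$ and a rigid vector with ranking $\sigma$ if and only if, for each $l=1,\ldots,n-1$, the set of the first $l$ alternatives in $\pi$ differs from the set of the last $l$ alternatives in $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with necessity. Let $\bm{u}$ and $\bm{v}$ both have ranking $\pi$, and let $\bm{x}$ have ranking $\sigma$. If $j$ precedes $i$ in $\pi$ and follows it in $\sigma$, then $r_{j}<r_{i}$ and $s_{j}<s_{i}$. By Lemma~\ref{L-gap}, the arc $(i,j)$ is not in $\Gamma(\bm{x})$, and this digraph has no loops. If $\sigma$ is the reverse of $\pi$, then $\Gamma(\bm{x})$ is acyclic, and $\bm{x}$ is not Pareto-optimal. If the first $l$ alternatives in $\pi$ are the last $l$ in $\sigma$, then no arc enters their set, and $\bm{x}$ is not rigid.

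For sufficiency, let $\bm{z}^{\pi}$ be the vector with ranking $\pi$ whose entries are $1,\ldots,n$. Put
\begin{equation*}
\bm{v}=\bm{z}^{\tau}/n,\qquad
\bm{x}=\bm{v}+\bm{z}^{\sigma},\qquad
\bm{u}=\bm{x}+n\bm{z}^{\pi}.
\end{equation*}
Since $\|\bm{v}\|<1$ and $\|\bm{x}\|<n$, these vectors have the rankings $\tau$, $\sigma$ and $\pi$. The vectors $\bm{r}=-n\bm{z}^{\pi}$ and $\bm{s}=\bm{z}^{\sigma}$ have equally spaced entries.

In the first statement, we may assume, by exchanging the criteria, that $\sigma$ is not the reverse of $\pi$. Some $i$ then precedes some $j$ in both rankings, and this pair satisfies \eqref{I-gap}.

In the second statement, take $\tau=\pi$, and choose both matrices by the second part of Lemma~\ref{L-gap}. Then $\Gamma(\bm{x})$ contains the path that lists $\pi$ from first to last, and the path that lists $\sigma$ from last to first. A nonempty proper set that no arc enters would be both an initial part of $\pi$ and a final part of $\sigma$. There is no such set, so $\Gamma(\bm{x})$ is strongly connected and $\bm{x}$ is rigid.
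\end{proof}

In particular, an alternative that wins under both criteria is never last in a rigid solution, but can take any other place.

\section{Examples}
\label{S-examples}

\begin{example}
We return to the multiplicative scale and take the matrices from the numerical example in \cite{Krivulin2018},
\begin{equation*}
\bm{A}=
\begin{pmatrix}
1&3&4&2\\1/3&1&1/2&1/3\\1/4&2&1&4\\1/2&3&1/4&1
\end{pmatrix},
\qquad
\bm{B}=
\begin{pmatrix}
1&2&4&2\\1/2&1&1/3&1/2\\1/4&3&1&4\\1/2&2&1/4&1
\end{pmatrix}.
\end{equation*}
With $c=24^{1/4}$, the three solutions computed there are
\begin{equation*}
\bm{u}=(1,\tfrac16,\tfrac12,\tfrac14),\qquad
\bm{x}=(1,\tfrac{1}{2c},\tfrac{c}{4},\tfrac{c^{2}}{16}),\qquad
\bm{v}=(1,\tfrac14,\tfrac12,\tfrac14).
\end{equation*}
The cycle $1\to3\to4\to2\to1$ lies in $\Gamma_{A}(\bm{u})$, $\Gamma_{B}(\bm{v})$ and $\Gamma(\bm{x})$. Thus $\bm{u}$ and $\bm{v}$ are the extreme solutions, and $\bm{x}$, whose two errors both equal $c$, is rigid.

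The criteria agree exactly on the ratings of alternatives $1$, $3$ and $4$, whereas $\bm{x}$ departs from these ratings. To turn this into a reversal, multiply the entry $(i,j)$ of both matrices by $d_{i}/d_{j}$, where $\bm{d}=(1,1,1.9,3.5)$. The solutions become
\begin{gather*}
\bm{u}\approx(1,\ 0.167,\ 0.95,\ 0.875),\qquad
\bm{v}=(1,\ 0.25,\ 0.95,\ 0.875),\\
\bm{x}\approx(1,\ 0.226,\ 1.051,\ 1.072).
\end{gather*}
Each criterion now gives the ranking $1,3,4,2$, while the unique solution for equal weights gives $4,3,1,2$.
\end{example}

\begin{example}
To illustrate Lemma~\ref{L-frac}, take $L=7$. The admissible fractions are $2/5$ and $3/5$, and they give the following data:
\begin{equation*}
\begin{array}{c|c|c|c|c|c}
\theta&5(y_{0},\ldots,y_{6})&Q&\kappa&\rho&g_{\theta}(0),\ldots,g_{\theta}(7)\\
\hline
2/5&(0,1,2,2,3,4,4)&8&2&6&3,4,5,6,7,8,8,9\\
3/5&(0,1,1,2,3,3,4)&7&4&2&5,6,6,7,8,9,10,11
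\end{array}
\end{equation*}
The difference $y_{2}-y_{1}$ is positive only in the first row, where $Q>L$, and every value of $g_{\theta}$ increases from the first row to the second. For $\theta=2/5$, the arcs modulo $7$ form the cycles $0\to2\to5\to1\to4\to0$ and $0\to3\to6\to1\to4\to0$, which together connect the block strongly.
\end{example}

\section{Conclusions}

We have examined how rankings vary over the Pareto-optimal solutions of the bi-criteria log-Chebyshev problem. Weighted sums and weighted geometric means reverse a pair at most once, and thus produce at most $n(n-1)/2+1$ rankings. For the log-Chebyshev solutions, the corresponding worst-case numbers have the orders $n^{2}$ and $n^{4}$, even when all solutions are unique and the criteria agree on the ranking. Agreement at the two ends of the frontier is therefore not enough to guarantee a stable ranking. What the extreme solutions do guarantee is described by Theorems~\ref{T-ratings} and \ref{T-rankings}.

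Several questions remain open. We have not tried to optimize the constants in Theorem~\ref{T-count}, and do not know the best dependence on $k$ in Theorem~\ref{T-path}. The rankings of rigid solutions are described only for criteria with a common ranking. Finally, our arguments place the largest number of changes of the winner between the orders $n^{2}$ and $n^{3}$, and it would be of interest to find its exact order.

\end{document}
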